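# Centralized vs Decentralized Guesswork for Arbitrary Password Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several agents attack a secret string, each holding an independent observation of it through the same discrete memoryless channel. For a uniform binary string and a BEC or BSC, two agents who pool their observations are known to have a smaller exponent of average guesswork than any fixed number who guess separately. We compare $k$ centralized agents with $m$ decentralized agents for *every* distribution of the string, with arbitrary memory. For fixed $k$ and $m$, we give a single-letter formula for the exponent of the worst-case slowdown of the centralized agents, and show that an i.i.d. source attains it. For the BSC and the $\rho$-th moment of guesswork, the slowdown is bounded by a polynomial in $m$, independent of the length and distribution of the string, at every noise level if and only if $k\ge 1+\rho$. For two agents and average guesswork, we find the exact degree of this polynomial growth. Finally, we characterize the channels on which some finite coalition suffices for all sources. The BEC is not one of them.

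## I. Introduction

A system is protected by a password $X^n$, and attackers submit candidates until one is accepted. Each attacker holds a noisy copy of the password, such as a variant that the same user chose for another account. In the *centralized* mechanism, $k$ agents merge their copies and work through one list. In the *decentralized* mechanism, $m$ agents work through separate lists in parallel, and the attack ends at the first success.

Salamatian, Beirami, Cohen and Médard [1] introduced this comparison and found that cooperation outweighs numbers. On the binary erasure channel (BEC) and the binary symmetric channel (BSC), two centralized agents need exponentially fewer rounds on average than any fixed number of decentralized agents. Their result assumes that the password is uniform, and that its length tends to infinity while $m$ stays fixed.

Both assumptions are far from the motivating application. Passwords come from dictionaries and languages, so their symbols are biased and strongly dependent. They are also short, while the attackers may be very numerous. We therefore ask whether a coalition of fixed size can keep up with decentralized agents for every password distribution, every length and every $m$.

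**Related Work:** Guesswork goes back to Massey [3], and Arıkan [4] bounded its moments by Rényi entropies. The closest work to ours is [1] and its journal version [2]. The latter gives the decentralized exponent for an i.i.d. source, a general channel and a fixed number of agents who use posterior lists. It treats real passwords by simulation. Multi-user guesswork is studied in [5], and asynchronous attacks in [6], [7].

Our method is related to the *more capable* ordering of channels [8], which is preserved under products [9]. Kougang-Yombi and Hązła [10] prove this with an additive gap between the Shannon informations. Hirche [11] compares two channels at a common Rényi order, and such a comparison with the BEC is extended to $n$-bit words in [12]. The multi-agent problem requires a comparison at two *different* orders, the second of which depends on the number of agents and may exceed one.

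**Main Contribution:** We study the worst-case ratio between the centralized and decentralized costs over all password distributions. Alphabets are finite, the channel is memoryless, and the observations are independent given the password. The decentralized agents may design their lists jointly in advance.

1. We give single-letter formulas for the exponent of this ratio, both for fixed $m$ and for unrestricted $m$ when the ratio is divided by a power $m^c$, $c\ge1$ (Theorem 1).
2. If any two rows of the channel have equal or disjoint supports, a finite coalition is within a constant factor of the *total* number of queries of any decentralized attack. Otherwise, every finite coalition loses exponentially on some i.i.d. source (Theorem 2). Thus the BEC result of [1] depends on the password distribution.
3. The BSC result extends to all password distributions. With $k\ge1+\rho$ agents the ratio is at most $Am^c$, where $A$ and $c$ do not depend on the length or the distribution. No smaller $k$ works at all noise levels (Theorem 3).
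4. For two agents, average guesswork and crossover probability $0<\delta<1/2$, the worst-case ratio is $m^{c^*+o(1)}$, where
$$H_{c^*/(c^*-1)}(\delta)=\log\big(1+4\delta(1-\delta)\big)$$
(Theorem 4). The right side is the centralized exponent that [1] computed for the uniform password.

Section II gives the setting. General channels are treated in Section III, erasures in Section IV, and the BSC in Section V.

## II. Preliminaries

### A. Notations

Logarithms are natural. A channel $W$ from $\mathcal X$ to $\mathcal Y$ has rows $W_x$. For a string $\mathbf x\in\mathcal X^n$, we write $W_{\mathbf x}=W_{x_1}\otimes\cdots\otimes W_{x_n}$. The channel $W^k$ has rows $W_x^{\otimes k}$, that is, $k$ observations of the same symbol. We put $L_n=1+n\log|\mathcal X|$, which bounds $\sum_{j\le|\mathcal X|^n}1/j$.

The Rényi divergence is $D_a(P\|Q)=\frac1{a-1}\log\sum P^aQ^{1-a}$, extended by continuity to $a=1$ and $a=\infty$. The binary Rényi entropy is $H_a(\delta)$. For $c\ge1$, let $c'=c/(c-1)\in(1,\infty]$. By Gibbs' inequality we mean $\log\sum_x a_x\ge H(Q)+\mathbb E_Q\log a_X$.

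### B. Background on Augustin Information

The Augustin information of order $a\in(0,\infty]$ is
$$I_a(Q,W)=\min_\mu\sum_xQ(x)D_a(W_x\|\mu).$$
At $a=1$ it is the mutual information $I(Q,W)$. It is continuous in $Q$, and it is continuous and nondecreasing in $a$. Moreover [14], [15],
$$I_a(Q,W)=\min_V\Big[I(Q,V)+\frac a{1-a}D(V\|W|Q)\Big],\qquad 0<a<1,\tag{1}$$
$$I_{c'}(Q,W)=\max_V\big[I(Q,V)-c\,D(V\|W|Q)\big],\qquad c\ge1.\tag{2}$$
The statements at order $\infty$ follow from the finite orders, because $D_a(W_x\|\mu)\ge D_\infty(W_x\|\mu)+\frac{\log w_0}{a-1}$ for $a>1$, where $w_0$ is the least positive entry of $W$. We also use the standard estimates of the method of types [9, Ch. 2].

### C. Setting

The password $X^n$ has an arbitrary known distribution $P$ on $\mathcal X^n$. Given $X^n=\mathbf x$, the observations $Y^n_{(1)},Y^n_{(2)},\dots$ are independent with law $W_{\mathbf x}$. A *list* $G(\cdot|\mathbf y)$ is a bijection from $\mathcal X^n$ to $\{1,\dots,|\mathcal X|^n\}$ for each observation $\mathbf y$. Fix a moment $\rho>0$ and set $\alpha=1/(1+\rho)$.

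**Centralized Mechanism:** The cost of $k$ agents is
$$M^{(c)}(P,k)=\min_G\ \mathbb E\big[G(X^n|Y^n_{(1)},\dots,Y^n_{(k)})^\rho\big].$$

**Decentralized Mechanism:** The cost of $m$ agents is
$$M^{(d)}(P,m)=\min_{G_1,\dots,G_m}\mathbb E\Big[\min_{i\le m}G_i(X^n|Y^n_{(i)})^\rho\Big].$$

Shared randomness cannot lower either cost. Define the *slowdown* and its worst cases by
$$S(P;k,m)=\Big(\frac{M^{(c)}(P,k)}{M^{(d)}(P,m)}\Big)^{1/\rho},\qquad S_n(k,m)=\sup_PS(P;k,m),\qquad S_\infty(k,m)=\sup_nS_n(k,m).$$

**Remark 1.** The slowdown also has a meaning without a prior. Given any decentralized lists, the minimax theorem for finite games yields a randomized centralized list whose $\rho$-th moment is at most $S_n(k,m)^\rho$ times theirs on *each individual password*.

## III. General Channels

Define the single-letter gap
$$\Delta(\beta)=\max_Q\big[I_\beta(Q,W)-I_\alpha(Q,W^k)\big],$$
where $Q$ ranges over distributions on $\mathcal X$. Point masses show that $\Delta(\beta)\ge0$.

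**Theorem 1.** *Fix $W$, $k\ge1$ and $\rho>0$.*

*(a) For fixed $m$,*
$$\lim_{n\to\infty}\frac1n\log S_n(k,m)=\Delta\Big(\frac m{m+\rho}\Big),$$
*and some i.i.d. source attains this exponent.*

*(b) For $c\ge1$ and all $n,m$,*
$$S_n(k,m)\le2^{1/\rho}L_n(2m)^c\,e^{n\Delta(c')}.$$
*The exponent is exact: $\lim_n\frac1n\log\sup_m m^{-c}S_n(k,m)=\Delta(c')$. If $\Delta(c')>0$, then $S_\infty(k,m)\ge m^{c-o(1)}$ as $m\to\infty$.*

*(c) Suppose that, for some $c\ge1$ and $0<\tilde\alpha<\alpha$, we have $I_{c'}(Q,W)\le I_{\tilde\alpha}(Q,W^k)$ for all $Q$. Then $S_\infty(k,m)\le A(2m)^c$ for all $m$, where $A$ depends only on $\rho$ and $\tilde\alpha$.*

**Corollary 1.** *The following are equivalent.*

1. *$I(Q,W)\le I_\alpha(Q,W^k)$ for all $Q$ on $\mathcal X$.*
2. *The slowdown is at most $e^{o(n)}$ for every i.i.d. source and every fixed $m$.*
3. *$S_n(k,m_n)\le e^{o(n)}$ for every sequence $m_n=e^{o(n)}$.*

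*Proof.* Condition 1 says that $\Delta(1)=0$. Dini's theorem then gives $\Delta(c')\to0$ as $c\to\infty$, so part (b) yields condition 3, which implies condition 2. By part (a), condition 2 gives $\Delta(m/(m+\rho))=0$ for all $m$. Continuity in the order then gives condition 1. ∎

**Remark 2.** The hypothesis of part (c) holds if, for some $0<\epsilon<1$,
$$I_{c'}(Q,W)\le(1-\epsilon)I_\alpha(Q,W^k)\quad\text{for all }Q.\tag{3}$$
Indeed, for $\tilde\alpha=1/(1+\rho/(1-\epsilon))$, formula (1) gives $I_{\tilde\alpha}\ge(1-\epsilon)I_\alpha$.

The proof shows that every decentralized attack obeys a Kraft-type inequality, and that such an inequality produces a good centralized list.

### A. Centralized Mechanism

The first lemma passes from one letter to $n$ letters. Its induction is the Minkowski argument used for hypercontractivity [13].

**Lemma 1.** *Let $\alpha\le\beta\le\infty$. For every distribution $\nu$ on $(\mathcal Y^k)^n$ there is a distribution $\mu$ on $\mathcal Y^n$ such that*
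$$D_\beta(W_{\mathbf x}\|\mu)\le D_\alpha(W^k_{\mathbf x}\|\nu)+n\Delta(\beta)\qquad\text{for all }\mathbf x\in\mathcal X^n.$$

*Proof.* Write $\Delta=\Delta(\beta)$. For $n=1$, discard the inputs for which the right side is infinite. For every $Q$ on the remaining inputs,
$$\inf_\mu\sum_xQ(x)\big[D_\beta(W_x\|\mu)-D_\alpha(W^k_x\|\nu)\big]\le\Delta.$$
The infimum may be restricted to strictly positive $\mu$. The expression is then finite, linear in $Q$ and convex in $\mu$, so the minimax theorem exchanges $\max_Q$ and $\inf_\mu$. Compactness and lower semicontinuity give a single $\mu$ that works for all $x$.

For the induction, put $p=1-\alpha$ and $q=1-\beta\le p$. Then $e^{-D_\beta(W_{\mathbf x}\|\mu)}$ is the power mean of order $q$ of $\mu/W_{\mathbf x}$ under $W_{\mathbf x}$. Denote it by $\|\mu\|_q$, leaving the division by the channel law implicit. The claim reads $\|\nu\|_p\le e^{n\Delta}\|\mu\|_q$. By homogeneity it extends to nonnegative measures, with $\mu$ and $\nu$ of equal mass.

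Write $\nu=\nu(z,\mathbf z)$, separating the first position from the rest. For each $\mathbf z$, apply the one-letter case to $\nu(\cdot,\mathbf z)$ to get a measure $\pi(\cdot,\mathbf z)$ on $\mathcal Y$. For each $y$, apply the $(n-1)$-letter case to $\pi(y,\cdot)$ to get $\mu(y,\cdot)$. The total mass is preserved, and for every $\mathbf x$,
$$\|\nu\|_p\le e^{\Delta}\big\|\|\pi\|_{q,y}\big\|_{p,\mathbf z}\le e^{\Delta}\big\|\|\pi\|_{p,\mathbf z}\big\|_{q,y}\le e^{n\Delta}\|\mu\|_q .$$
The middle step is Jensen's inequality applied to $p$-th powers, since the power mean of order $q/p\in[-\infty,1]$ is concave. ∎

Arıkan's bounds [4] state that $L_n^{-\rho}\Gamma\le M^{(c)}(P,k)\le\Gamma$, where
$$\Gamma=\sum_{\mathbf z}\Big(\sum_{\mathbf x}P(\mathbf x)^\alpha W^k_{\mathbf x}(\mathbf z)^\alpha\Big)^{1/\alpha}.$$
By Hölder duality,
$$\Gamma^\alpha=\max_\nu\sum_{\mathbf x}P(\mathbf x)^\alpha e^{-(1-\alpha)D_\alpha(W^k_{\mathbf x}\|\nu)}.\tag{4}$$

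**Lemma 2.** *Let $\beta\ge\alpha$ and let $s$ be a positive function. Suppose that*
$$\sum_{\mathbf x\in\operatorname{supp}P}\frac{e^{-D_\beta(W_{\mathbf x}\|\mu)}}{s(\mathbf x)}\le K$$
*for every distribution $\mu$. Then $M^{(c)}(P,k)\le\big(Ke^{n\Delta(\beta)}\big)^\rho\,\mathbb E[s(X^n)^\rho]$.*

*Proof.* Since $\rho\alpha=1-\alpha$, the summand in (4) equals $(Ps^\rho)^\alpha(e^{-D_\alpha}/s)^{1-\alpha}$. Apply Hölder's inequality, and bound $\sum e^{-D_\alpha}/s$ by $Ke^{n\Delta(\beta)}$ using Lemma 1. ∎

### B. Decentralized Mechanism

Fix lists $G_1,\dots,G_m$, and let
$$s(\mathbf x)=\mathbb E\Big[\min_iG_i(\mathbf x|Y^n_{(i)})^\rho\ \Big|\ X^n=\mathbf x\Big]^{1/\rho}\ge1 .$$

**Lemma 3.** *For every distribution $\mu$ on $\mathcal Y^n$, every $c\ge1$ and every $\tau>0$,*
$$\sum_{\mathbf x}e^{-D_{m/(m+\rho)}(W_{\mathbf x}\|\mu)}/s(\mathbf x)\le mL_n(1+\rho L_n)^{m/\rho},\tag{5}$$
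$$\sum_{\mathbf x}e^{-D_{c'}(W_{\mathbf x}\|\mu)}/s(\mathbf x)\le2^{1/\rho}(2m)^cL_n,\tag{6}$$
$$\sum_{\mathbf x:\,s(\mathbf x)\le\tau}e^{-D_{c'}(W_{\mathbf x}\|\mu)}\le2^{1/\rho}(2m)^c\,\tau.\tag{7}$$

*Proof.* For (5), put $\sigma=\rho/m$, $\beta=1/(1+\sigma)$ and $G(\mathbf x|\mathbf y)=\min_iG_i(\mathbf x|\mathbf y)$. Independence and Markov's inequality give
$$W_{\mathbf x}(G>v)^m\le\prod_iW_{\mathbf x}(G_i>v)\le(s(\mathbf x)/v)^\rho .$$
Integrating the tail over $1\le v\le|\mathcal X|^n$ yields $\mathbb E_{W_{\mathbf x}}G^\sigma\le s(\mathbf x)^\sigma(1+\rho L_n)$. Hölder's inequality gives
$$e^{-D_\beta(W_{\mathbf x}\|\mu)}\le\big(\mathbb E_{W_{\mathbf x}}G^\sigma\big)^{1/\sigma}\sum_{\mathbf y}\frac{\mu(\mathbf y)}{G(\mathbf x|\mathbf y)} .$$
Since $\sum_{\mathbf x}1/G(\mathbf x|\mathbf y)\le mL_n$, inequality (5) follows.

Next let $E_{i,\mathbf x}=\{\mathbf y:G_i(\mathbf x|\mathbf y)\le2^{1/\rho}s(\mathbf x)\}$. Markov's inequality and the union bound give $\sum_iW_{\mathbf x}(E_{i,\mathbf x})\ge1/2$. As in Arimoto's converse [16], Hölder's inequality gives $W_{\mathbf x}(E)^c\,e^{-D_{c'}(W_{\mathbf x}\|\mu)}\le\mu(E)$ for every event $E$. Averaging over $i$ and using convexity of the $c$-th power,
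$$e^{-D_{c'}(W_{\mathbf x}\|\mu)}\le(2m)^c\,\frac1m\sum_i\mu(E_{i,\mathbf x}).$$
Fix $i$ and $\mathbf y$, and consider the strings $\mathbf x$ with $\mathbf y\in E_{i,\mathbf x}$. Their values $1/s(\mathbf x)$ sum to at most $2^{1/\rho}L_n$, and at most $2^{1/\rho}\tau$ of them have $s(\mathbf x)\le\tau$. This proves (6) and (7). ∎

### C. Proof of Theorem 1

*Upper bounds in (a) and (b).* Choose optimal decentralized lists, so that $\mathbb E[s(X^n)^\rho]=M^{(d)}(P,m)$. Apply Lemma 2 with (5) and with (6), respectively.

*Part (c).* Keep these lists and write $\tilde\alpha=1/(1+\tilde\rho)$, so that $\tilde\rho>\rho$. For $j\ge1$, put
$$B_j=\{\mathbf x:2^{j-1}\le s(\mathbf x)<2^j\},\qquad K_j=2^{1/\rho}(2m)^c2^j.$$
Sets $B_j$ of probability zero go at the end of the list. For each of the others, apply Lemma 2 to $P(\cdot|B_j)$, with moment $\tilde\rho$, weight function $1$ and the bound (7). The gap at this moment is zero by hypothesis. We obtain centralized lists $\tilde G_j$ with $\mathbb E[\tilde G_j^{\tilde\rho}\,|\,B_j]\le K_j^{\tilde\rho}$.

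Give $\mathbf x\in B_j$ the score $T=K_j\max\{1,\tilde G_j/K_j\}^{\tilde\rho/\rho}$, and guess in increasing order of score. For each observation, the number of strings with score at most $\tau$ is at most
$$\sum_{j:K_j\le\tau}K_j(\tau/K_j)^{\rho/\tilde\rho}\le a\tau,\qquad a=\big(1-2^{\rho/\tilde\rho-1}\big)^{-1}.$$
Hence the guesswork is at most $aT$. Also $\mathbb E[T^\rho|B_j]\le2K_j^\rho$, and $K_j\le2^{1+1/\rho}(2m)^cs(\mathbf x)$ on $B_j$. This proves (c) with $A=2^{1+2/\rho}a$.

*Two estimates for the lower bounds.* Suppose that $P$ is constant on the type class $T_Q$. Restrict the sum in (4) to $T_Q$, and take for $\nu$ the $n$-th power of the minimizer in $I_\alpha(Q,W^k)$. This gives
$$M^{(c)}(P,k)\ge P(T_Q)\,e^{n\rho[H(Q)-I_\alpha(Q,W^k)]-o(n)}.\tag{8}$$
Let each decentralized agent order the strings by empirical conditional entropy, in the manner of [17]. Counting types gives
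$$G(\mathbf x|\mathbf y)\le(n+1)^{|\mathcal X||\mathcal Y|}e^{n\hat H(\mathbf x|\mathbf y)}.\tag{9}$$

*Lower bound in (a).* Let $\beta=m/(m+\rho)$. Bound the minimum of the $m$ guessworks by their geometric mean. By (9) and (1), a string of type $Q$ then has $s(\mathbf x)\le e^{n\Psi(Q)+o(n)}$, uniformly, where
$$\Psi(Q)=\max_V\Big[H_{QV}(X|Y)-\frac m\rho D(V\|W|Q)\Big]=H(Q)-I_\beta(Q,W).$$
The bracket is concave in the joint distribution, so $\Psi$ is concave.

Fix any $Q^*$, and restrict the alphabet to its support. Let $v$ be a supergradient of $\Psi$ at $Q^*$, and take the i.i.d. source with marginal $P_1\propto Q^*e^{-\rho v}$. Up to an additive constant,
$$\rho\Psi(Q)-D(Q\|P_1)=\rho\big(\Psi(Q)-v\cdot Q\big)-D(Q\|Q^*),$$
which is largest at $Q^*$. Summing over types gives $M^{(d)}\le e^{n[\rho\Psi(Q^*)-D(Q^*\|P_1)]+o(n)}$. Compare this with (8) along types converging to $Q^*$. The exponent of the slowdown is at least
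$$I_\beta(Q^*,W)-I_\alpha(Q^*,W^k).\tag{10}$$
Choosing a maximizing $Q^*$ proves (a).

*Lower bounds in (b).* By (2), there are $Q,V$ with
$$\Delta(c')=I(Q,V)-cR-I_\alpha(Q,W^k),\qquad R=D(V\|W|Q)<\infty.$$
Choose joint types $Q_nV_n\to QV$, supported within the support of $QV$, and let the password be uniform on $T_{Q_n}$. Given the password, each agent sees this joint type with probability $\pi_n=e^{-nR+o(n)}$.

With $m_n=\lceil n^2/\pi_n\rceil$ agents, some agent sees it except with probability at most $e^{-n^2}$. By (9), $M^{(d)}\le e^{n\rho H_{QV}(X|Y)+o(n)}$. Together with (8),
$$S_n(k,m_n)\ge e^{n(cR+\Delta(c'))-o(n)}=m_n^c\,e^{n\Delta(c')-o(n)},$$
which proves the limit in (b).

If $\Delta(c')>0$, then for large $m$ take $n=\lfloor\log m/(R+\Delta(c')/c)\rfloor$. We have $m\ge m_n$, and the slowdown is nondecreasing in $m$. Hence $S_\infty(k,m)\ge m^{c-o(1)}$. ∎

## IV. BEC and the Support Condition

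We now determine when some finite coalition suffices for all sources. Say that $W$ satisfies the *support condition* if any two of its rows have equal or disjoint supports. In that case, let $\kappa_W<\infty$ be the least nonnegative constant such that $D_\infty(W_x\|W_{x'})\le\kappa_WD_{1/2}(W_x\|W_{x'})$ whenever the two supports are equal.

**Theorem 2.** *Let $\rho>0$.*

*(a) If $W$ satisfies the support condition and $k>2\kappa_W\max\{1,\rho\}$, then $S_\infty(k,m)\le Am$ for a constant $A$ and all $m$.*

*(b) If $W$ does not satisfy it, then for every $k$ there are a fixed $m$ and an i.i.d. source whose slowdown grows exponentially in $n$.*

**Corollary 2.** *For the BEC with erasure probability in $(0,1)$, any fixed number of centralized agents is exponentially slower than some fixed number of decentralized agents on some Bernoulli password.*

**Remark 3.** The decentralized agents make $m$ queries per round, so part (a) compares total numbers of queries. It covers every strictly positive channel, including the letter-substitution model used in the experiments of [2].

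*Proof of Theorem 2.* (a) Choose $\tilde\rho>\max\{1,\rho\}$ with $k\ge2\kappa_W\tilde\rho$, and let $\tilde\alpha=1/(1+\tilde\rho)$. Given $Q$, let $V$ attain (1) for $I_{\tilde\alpha}(Q,W^k)$. Draw $(X,Z)\sim QV$, and let $X'$ be a conditionally independent copy of $X$ given $Z$. Since $D(V\|W^k|Q)$ is finite, $W_X$ and $W_{X'}$ almost surely have intersecting, hence equal, supports.

We have $I(X;Z)=I(X;X')+I(X';Z|X)$, and
$$I(X';Z|X)+D(V\|W^k|Q)=\mathbb E\,D(P_{Z|X,X'}\|W^k_X)\ge\frac k2\,\mathbb E\,D_{1/2}(W_X\|W_{X'}).$$
The inequality uses the symmetry of $(X,X')$ and the bound $D(\pi\|\mu)+D(\pi\|\nu)\ge D_{1/2}(\mu\|\nu)$. As $\tilde\rho\ge1$, it follows that
$$I_{\tilde\alpha}(Q,W^k)\ge I(X;X')+\mathbb E\,D_\infty(W_X\|W_{X'}).\tag{11}$$

On the other side we use a pairwise bound of the kind in [18]. For $\mu=\sum_{x'}Q(x')W_{x'}$,
$$D_\infty(W_x\|\mu)\le-\log\sum_{x'}Q(x')e^{-D_\infty(W_x\|W_{x'})}.$$
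Apply Gibbs' inequality with the law of $X'$ given $X=x$, and average over $x$. This bounds $I_\infty(Q,W)$ by the right side of (11). Now apply Theorem 1(c) with $c=1$.

(b) Choose $x,x'$ whose rows have intersecting supports, with $\operatorname{supp}W_x\not\subseteq\operatorname{supp}W_{x'}$. Let $Q$ give them masses $p$ and $1-p$. As $p\to0$,
$$\frac{I_\alpha(Q,W^k)}p\le kD_\alpha(W_x\|W_{x'})<\infty,\qquad\frac{I(Q,W)}p\ge D\big(W_x\,\|\,pW_x+(1-p)W_{x'}\big)\to\infty.$$
Thus $\Delta(1)>0$, and so $\Delta(m/(m+\rho))>0$ for large $m$. Apply Theorem 1(a). ∎

## V. BSC

In this section, $W$ is the BSC with crossover probability $0<\delta<1/2$.

**Theorem 3.** *Let $\rho>0$.*

*(a) If $k\ge1+\rho$, there are finite constants $A,c$, depending only on $k,\rho,\delta$, such that*
$$S(P;k,m)\le Am^c$$
*for every $n$, every distribution $P$ on $\{0,1\}^n$ and every $m$.*

*(b) If $k<1+\rho$ and $\delta$ is sufficiently close to $1/2$, then for some fixed $m$ the slowdown on the uniform password grows exponentially in $n$.*

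For average guesswork, we can also identify the degree.

**Theorem 4.** *Let $\rho=1$, $k\ge2$ and $\theta=(4\delta(1-\delta))^{k/2}$.*

*(a) If $\theta>\delta/(1-\delta)$, as is always the case for $k=2$, the equation*
$$H_{c/(c-1)}(\delta)=\log(1+\theta)$$
*has a unique solution $c^*\in(1,\infty)$, and $S_\infty(k,m)=m^{c^*+o(1)}$ as $m\to\infty$.*

*(b) If $\theta<\delta/(1-\delta)$, then $S_\infty(k,m)=O(m)$.*

**Remark 4.** For $k=2$, we have $c^*\to4$ as $\delta\to0$, because $H_{c'}(\delta)=c\delta+o(\delta)$. At $\delta=0.1$, part (b) applies to $k=5$. Five cooperating agents then need, on average, at most a constant times the total number of queries of any decentralized attack, on any password distribution.

Both theorems reduce to inequalities for a single bit. Use the alphabet $\{\pm1\}$ and write
$$W_x(y)=\frac{e^{\ell xy}}{2\cosh\ell},\qquad t=\tanh\ell=1-2\delta.$$
Let $Q_b$ be the input distribution with mean $b$. Put $u=1-b^2$ and $I_\beta(b)=I_\beta(Q_b,W)$. For a function $F(b)$ with $1+uF''>0$, define
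$$\mathcal KF=\frac1{1+uF''}.$$
For $|b|<1$, we have $F_1''\ge F_2''$ if and only if $\mathcal KF_1\le\mathcal KF_2$.

### A. Centralized Mechanism

Let $r\ge2$ be an integer, and let $f$ be a positive even function with $f(1)=1$. Write $\bar x$ for the average of the coordinates of $x\in\{\pm1\}^r$, and define
$$Z(\lambda)=\sum_{x\in\{\pm1\}^r}e^{r\lambda\bar x}f(\bar x),\qquad J(b)=\frac{rH(Q_b)+\sup_\lambda[r\lambda b-\log Z(\lambda)]}{r-1}.\tag{12}$$
The function $J$ is even, continuous on $[-1,1]$, smooth inside, and zero at $\pm1$. It vanishes identically if $f=1$.

For $|b|<1$, the supremum is attained at the unique $\lambda$ for which the law $\Pi(x)\propto e^{r\lambda\bar x}f(\bar x)$ has $\mathbb E\bar X=b$. Let $\chi$ be the correlation coefficient of two coordinates under $\Pi$. When $r=2$ and $f(0)=\theta$, we write $J=J_\theta$.

**Lemma 4.** *If $f(v)=(\cosh(\ell v)/\cosh\ell)^k$, then $I_{1/r}(Q_b,W^k)\ge J(b)$. For any $f$,*
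$$\mathcal KJ=1+\frac{r\chi}{1-\chi}.\tag{13}$$
*Moreover,*
$$(\mathcal KJ_\theta)^2=1+u(\theta^{-2}-1),\qquad J_\theta(0)=\log2-\log(1+\theta).\tag{14}$$

*Proof.* For the stated $f$ and any $\nu$, Hölder's inequality gives
$$\sum_{x=\pm1}e^{\lambda x-(1-1/r)D_{1/r}(W_x^k\|\nu)}\le\Big[\sum_z\Big(\sum_{x=\pm1}e^{\lambda x}W_x^k(z)^{1/r}\Big)^r\Big]^{1/r}=Z(\lambda)^{1/r}.$$
The equality follows by expanding the $r$-th power. Gibbs' inequality with $Q_b$ proves the first claim.

The second derivative of the supremum in (12) is $1/\operatorname{Var}\bar X$, where $\operatorname{Var}\bar X=u(1+(r-1)\chi)/r$. The second derivative of $H(Q_b)$ is $-1/u$. These give (13).

For $r=2$, we have $\Pi_{+-}=u(1-\chi)/4$ and $\Pi_{++}\Pi_{--}-\Pi_{+-}^2=u\chi/4$. Since $\Pi_{++}\Pi_{--}/\Pi_{+-}^2=\theta^{-2}$, it follows that $4\chi/(1-\chi)^2=u(\theta^{-2}-1)$. With (13), this gives the first formula in (14). For the second, the optimal $\lambda$ at $b=0$ is zero. ∎

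### B. Decentralized Mechanism

**Lemma 5.** *Let $1\le\beta<\infty$. Then $I_\beta(0)=\log2-H_\beta(\delta)$ and $\mathcal KI_\beta=1+u\psi(b)$, where $\psi$ is positive, even, and nonincreasing on $[0,1)$. For $\beta=1$, $\psi=\sinh^2\ell$.*

*Proof.* Take $\mu(y)\propto e^{\xi y}$. Put $\zeta=(\beta-1)\xi$ and $e_\pm=\tanh(\pm\beta\ell-\zeta)$. The functions $d_\pm(\xi)=D_\beta(W_\pm\|\mu)$ satisfy
$$d_\pm'=\tanh\xi-e_\pm,\qquad d_\pm''=1-\tanh^2\xi+(\beta-1)(1-e_\pm^2).$$
The minimizer of $\mathbb E_{Q_b}d_X$ therefore solves $\tanh\xi=\mathbb E_{Q_b}e_X$. At $b=0$ it is $\xi=0$, which gives the value of $I_\beta(0)$.

Let $\eta=(e_+-e_-)/2$ and $v=1-\mathbb E_{Q_b}e_X^2$, so that $1-\tanh^2\xi=v+u\eta^2$. Differentiating the stationarity condition, and then $I_\beta'=(d_+-d_-)/2$, gives
$$\frac{d\xi}{db}=\frac{\eta}{\beta v+u\eta^2}>0,\qquad I_\beta''=-\frac{\eta^2}{\beta v+u\eta^2}.$$
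Thus $\psi=\eta^2/(\beta v)$. Substituting $v=1+e_+e_--(e_++e_-)\tanh\xi$, we obtain
$$\psi=\frac{\sinh^2(2\beta\ell)}{2\beta\,(\cosh2\beta\ell+\cosh2\zeta)(\cosh2\zeta+\sinh2\zeta\tanh\xi)}.$$
This is nonincreasing in $\xi\ge0$, and it equals $\sinh^2\ell$ when $\beta=1$. ∎

### C. Comparison of the Two Mechanisms

At order $1/2$, the comparison is decided by the uniform input.

**Lemma 6.** *Let $1\le\beta\le\infty$ and $0<\theta<1$. If $H_\beta(\delta)\ge\log(1+\theta)$, then $I_\beta\le J_\theta$ on $[-1,1]$.*

*Proof.* For finite $\beta$, let $F=J_\theta-I_\beta$. This function is even, with $F(0)\ge0$ and $F(1)=0$. By Lemmas 4 and 5, $F''$ has the sign of
$$2\psi+u\psi^2-(\theta^{-2}-1),$$
which decreases on $[0,1)$. So $F$ is convex on some $[0,b_0]$ and concave on $[b_0,1]$. On the first interval, $F'(0)=0$ gives $F\ge F(0)\ge0$. On the second, $F\ge0$ by concavity. For $\beta=\infty$, the hypothesis holds at every finite order, and we pass to the limit. ∎

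The next lemma gives $I_{1/k}(Q,W^k)\ge I(Q,W)$ for every input distribution, which is the source of the threshold $1+\rho$. For $k\ge3$ we use a maximum principle in the channel parameter, in the spirit of the Hamilton–Jacobi treatment of mean-field models [19].

**Lemma 7.** *Let $r=k\ge2$ and $f(v)=(\cosh(\ell v)/\cosh\ell)^k$. Then $J(b)>I_1(b)$ for all $|b|<1$ and $\ell>0$.*

*Proof.* Let $F(b,\ell)=J-I_1$. For $k=2$ and $0<u<1$,
$$(\mathcal KJ)^2=1+u(2\sinh^2\ell+\sinh^4\ell)>(1+u\sinh^2\ell)^2=(\mathcal KI_1)^2.$$
So $F$ is strictly concave in $b$. It vanishes at $\pm1$, which proves the claim.

Now let $k\ge3$. For fixed $|b|<1$, define
$$\omega=\frac{u\cosh^2\ell}{1+u\sinh^2\ell},\qquad g=\int_0^\ell\omega\,d\ell=\ell-b\operatorname{artanh}(tb),\qquad R=\frac{2g}t .$$
Here $0<\omega\le1$, and $\omega$ is nondecreasing in $\ell$. Since $I_1=H(Q_{tb})-H(Q_t)$, we have $\partial_tI_1=g$. Also $g$ is convex in $t$ and vanishes at $t=0$, so $R$ is nondecreasing.

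*Step 1: if $\omega\le0.9$, then $R<1+\frac52\omega$.* In this case $u<1$. Put $\Lambda=-\log(1-\omega)$, so that $\partial_\ell\Lambda=2t\omega$. Then
$$\partial_\ell\big[t(\omega+\Lambda)-2g\big]=(1-t^2)(\Lambda-\omega)+t\,\partial_\ell\omega\ge0,$$
and hence $R\le\omega+\Lambda$. On $[0,0.9]$ we have $\Lambda<1+\frac32\omega$, by convexity and $\log10<2.35$. This proves the step, and it follows that
$$R<\tfrac{13}4\ \Rightarrow\ R<1+\tfrac52\omega,\qquad\qquad R\ge\tfrac{13}4\ \Rightarrow\ \omega>0.9.\tag{15}$$

*Step 2: if $R\ge13/4$, then $F>0$.* Since $g\le\ell$, we have $\ell/t\ge13/8$. The ratio $\ell/t$ is increasing and $\operatorname{artanh}(0.88)<1.39$, so $t>0.88$. Integration by parts and (15) give
$$H(Q_b)-I_1=\int_t^1g\,d\tau=(1-t)g+\int_t^1\frac{\omega}{1+\tau}\,d\tau>(1-t)\Big(\frac{13}8t+0.45\Big)>1-t^2,\tag{16}$$
where the integrands are evaluated at channel parameter $\tau$.

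We show next that $H(Q_b)-J<1-t^2$. By (12), Gibbs' inequality given $X_1$, and the symmetry of $f$,
$$(k-1)\big(H(Q_b)-J\big)=H_\Pi(X_2,\dots,X_k|X_1)+\mathbb E_\Pi\log f(\bar X)\le\log\Big(\frac12\sum_xf(\bar x)\Big).$$
Define $\gamma>0$ by $\cosh\gamma=\cosh^k\ell$, and let $\Sigma$ be a sum of $k$ independent fair signs. For $|v|\le1$, the map $z\mapsto\cosh(v\operatorname{arcosh}z)$ is concave. Jensen's inequality therefore gives
$$\cosh^k(\ell v)=\mathbb E\cosh(v\ell\Sigma)\le\cosh(\gamma v).$$
Consequently,
$$\frac12\sum_xf(\bar x)\le\frac{(2\cosh(\gamma/k))^k}{2\cosh\gamma}\le(1+e^{-2\gamma/k})^k,\qquad H(Q_b)-J\le\frac k{k-1}e^{-2\gamma/k}.$$
Now $\cosh^2\gamma=(1-t^2)^{-k}>64$, so $e^{2\gamma}\ge4\cosh^2\gamma-3>3.9\,(1-t^2)^{-k}$. Also $(k/(k-1))^k\le27/8<3.9$. Thus $H(Q_b)-J<1-t^2$, and (16) gives $F>0$.

*Step 3: if $R<13/4$ and $\partial_b^2F\ge0$, then $\partial_\ell F>0$.* Put $w=\ell(1-t^2)\le t$. For $0\le v\le1-2/k$, concavity of $\tanh$ gives
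$$\frac{t-v\tanh(\ell v)}{1-v^2}\ge\frac{t+vw}{1+v}\ge\kappa:=\frac{t+w}2+\frac{t-w}{2(k-1)}.$$
Every value of $|\bar X|$ is either $1$ or at most $1-2/k$. Differentiating (12), we get
$$\partial_\ell J=\frac k{k-1}\mathbb E\big[t-\bar X\tanh(\ell\bar X)\big]\ge\frac{k\kappa}{k-1}\mathbb E[1-\bar X^2]=\kappa u(1-\chi).$$
The assumption $\partial_b^2F\ge0$ means that $\mathcal KJ\le1+u\sinh^2\ell$. By (13),
$$\partial_\ell J\ge\frac{\kappa u}{1+\frac uk\sinh^2\ell}.\tag{17}$$

Since $R$ is nondecreasing, (15) shows that throughout $(0,\ell]$,
$$R<1+\tfrac52\omega\le(k-1)\omega+\frac k{k-1}.$$
Integrating the identity $\partial_\ell(g\sinh^2\ell)=(\omega+R)\sinh^2\ell$ gives
$$g\sinh^2\ell<k\int_0^\ell\Big(\omega+\frac1{k-1}\Big)\sinh^2\ell\,d\ell.$$
Multiply by $u/k$, add $g$, and use $\omega(1+u\sinh^2\ell)=u\cosh^2\ell$. The result is
$$g\Big(1+\frac uk\sinh^2\ell\Big)<u\int_0^\ell\Big(\cosh^2\ell+\frac{\sinh^2\ell}{k-1}\Big)d\ell=\kappa u\cosh^2\ell .$$
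Since $\partial_\ell I_1=g/\cosh^2\ell$, comparison with (17) proves the step.

*Step 4: conclusion.* The function $F$ is jointly continuous, because $|\partial_\ell\log Z|\le k$. It vanishes when $b=\pm1$ or $\ell=0$. Suppose that $F(b_0,\ell_0)\le0$ with $|b_0|<1$ and $\ell_0>0$. Then its minimum over $[-1,1]\times[0,\ell_0]$ is attained at some point with $|b|<1$ and $\ell>0$. At this point,
$$F\le0,\qquad\partial_b^2F\ge0,\qquad\partial_\ell F\le0.$$
Step 2 excludes $R\ge13/4$ and Step 3 excludes $R<13/4$, a contradiction. ∎

*Proof of Theorem 3.* (a) Let $J$ be as in Lemma 7. Since $\alpha\ge1/k$, Lemma 4 gives $I_\alpha(Q_b,W^k)\ge J(b)$. By (3), it suffices to find $\beta>1$ and $\epsilon>0$ with $I_\beta\le(1-\epsilon)J$ on $[-1,1]$.

Consider first $b=1-2p$ with $p\to0$. Let $v_0=1-2/k$, and choose $e^{-2\lambda}=p/f(v_0)$ in (12). Then $Z(\lambda)=e^{k\lambda}(1+kp+O(p^2))$, and so
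$$\liminf_{p\to0}\frac Jp\ge-\frac k{k-1}\log f(v_0)=\frac{k^2}{k-1}\int_{v_0}^1\ell\tanh(\ell v)\,dv>2t\ell=D(W_-\|W_+).$$
The strict inequality uses $\tanh(\ell v)>tv$ for $0<v<1$. On the other hand, taking $\mu=W_+$ gives $I_\beta\le pD_\beta(W_-\|W_+)$. Hence, for small $\epsilon$, the required inequality holds on fixed neighborhoods of $\pm1$ for all $\beta$ close enough to $1$.

On the remaining compact interval, $J-I_1$ has a positive minimum by Lemma 7, and $I_\beta\to I_1$ uniformly as $\beta\downarrow1$ by Dini's theorem. Decreasing $\epsilon$ and $\beta-1$ completes the proof.

(b) As $\ell\to0$,
$$I_\alpha(Q_0,W^k)\le kD_\alpha(W_+\|Q_0)=\tfrac12k\alpha\ell^2+O(\ell^4),\qquad I_1(0)=\tfrac12\ell^2+O(\ell^4).$$
Since $k\alpha<1$, the exponent (10) with $Q^*=Q_0$ is positive when $\ell$ is small and $m$ is then chosen large. By symmetry the supergradient there can be taken to be zero, so the source is uniform. ∎

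*Proof of Theorem 4.* As $c$ increases from $1$ to $\infty$, $H_{c'}(\delta)$ increases continuously and strictly from $-\log(1-\delta)$ to $H_1(\delta)$. Lemma 7 with $k=2$ and $b=0$ is the inequality $H_1(\delta)>\log(1+4\delta(1-\delta))$ observed in [1], and the right side is at least $\log(1+\theta)$. This gives the existence and uniqueness of $c^*$ in (a).

Suppose that $c\ge1$ satisfies $H_{c'}(\delta)>\log(1+\theta)$. Define $\theta_1\in(\theta,1)$ by $H_{c'}(\delta)=\log(1+\theta_1)$. Lemma 6 gives $I_{c'}\le J_{\theta_1}$. By (14),
$$\frac{J_{\theta_1}''}{J_\theta''}=\frac{1-(1+u(\theta_1^{-2}-1))^{-1/2}}{1-(1+u(\theta^{-2}-1))^{-1/2}}.$$
This ratio extends continuously to $u\in[0,1]$ and is everywhere below $1$, so it is at most $1-\epsilon$ for some $\epsilon>0$. Thus $(1-\epsilon)J_\theta-J_{\theta_1}$ is concave. It vanishes at $\pm1$, so it is nonnegative. Since $\theta=\cosh^{-k}\ell$, Lemma 4 with $r=2$ gives
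$$I_{c'}(b)\le(1-\epsilon)J_\theta(b)\le(1-\epsilon)I_{1/2}(Q_b,W^k).$$
By (3) and Theorem 1(c), $S_\infty(k,m)=O(m^c)$. This proves (b) and the upper bound in (a).

For the lower bound, let $1\le c<c^*$. The output distribution proportional to $\big(\sqrt{W_+^k}+\sqrt{W_-^k}\big)^2$ shows that
$$I_{1/2}(Q_0,W^k)\le\log2-\log(1+\theta)<\log2-H_{c'}(\delta)=I_{c'}(0).$$
Hence $\Delta(c')>0$, and Theorem 1(b) gives $S_\infty(k,m)\ge m^{c-o(1)}$. Let $c\uparrow c^*$. ∎

## References

[1] S. Salamatian, A. Beirami, A. Cohen, and M. Médard, "Centralized vs decentralized multi-agent guesswork," *Proc. IEEE ISIT*, 2017. arXiv:1705.09372.

[2] S. Salamatian, W. Huleihel, A. Beirami, A. Cohen, and M. Médard, "Centralized vs decentralized targeted brute-force attacks: Guessing with side-information," *IEEE Trans. Inf. Forensics Security*, 2020. arXiv:2008.12823.

[3] J. L. Massey, "Guessing and entropy," *Proc. IEEE ISIT*, 1994.

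[4] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[5] M. M. Christiansen, K. R. Duffy, F. du Pin Calmon, and M. Médard, "Multi-user guesswork and brute force security," arXiv:1405.5024.

[6] S. Salamatian, W. Huleihel, A. Beirami, A. Cohen, and M. Médard, "Why botnets work: Distributed brute-force attacks need no synchronization," arXiv:1805.11666.

[7] N. Merhav and A. Cohen, "Universal randomized guessing with application to asynchronous decentralized brute-force attacks," arXiv:1811.04363.

[8] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977.

[9] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge Univ. Press, 2011.

[10] D. Kougang-Yombi and J. Hązła, "A quantitative version of more capable channel comparison," arXiv:2401.14214.

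[11] C. Hirche, "Rényi partial orders for BISO channels," arXiv:2508.19951.

[12] "A sharp Bhattacharyya entropy inequality for binary linear codes," arXiv:2612.21208.

[13] W. Beckner, "Inequalities in Fourier analysis," *Ann. of Math.*, vol. 102, 1975.

[14] I. Csiszár, "Generalized cutoff rates and Rényi's information measures," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[15] B. Nakiboğlu, "The Augustin capacity and center," arXiv:1803.07937.

[16] Y. Polyanskiy and S. Verdú, "Arimoto channel coding converse and Rényi divergence," *Proc. Allerton Conf.*, 2010.

[17] E. Arıkan and N. Merhav, "Guessing subject to distortion," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[18] A. Kolchinsky and B. D. Tracey, "Estimating mixture entropy with pairwise distances," *Entropy*, vol. 19, 2017.

[19] T. Dominguez and J.-C. Mourrat, *Statistical Mechanics of Mean-Field Disordered Systems: A Hamilton–Jacobi Approach*, EMS Press, 2024.
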